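# Sharp error bounds for the homogenized posterior of multiscale Langevin diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian inference from $N$ noisy observations $y_k$ of a Langevin diffusion in a smooth two-scale potential. The fast potential is periodic with period $\varepsilon$, and the slow one is confining of quadratic type. The parameter set is compact, the sampling gaps are bounded above and below, and the initial law is sub-Gaussian. The log-density of the noise has a bounded Hessian and a gradient growing with exponent $\beta\in[0,1]$. We prove that the Hellinger distance between the multiscale and homogenized posteriors is at most $C\varepsilon\sum_k(1+|y_k|)^{3\beta}$, for all data and all priors. If the fast potential is even and the initial law is regular, the bound improves to $C\varepsilon^2\sum_k(1+|y_k|)^{4\beta}$. For $\beta=0$ the convergence is therefore uniform in the data. For every $\beta>0$, examples show that the exponents of $\varepsilon$, of $N$ and of the size of the data are optimal, and that uniformity can fail.

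**AMS subject classifications.** 35B27, 60J60, 62F15, 62M05.

**Keywords.** Bayesian inference, homogenization, Hellinger distance, transition density, hidden Markov model.

## 1 Introduction

Replacing a multiscale diffusion by its homogenized limit makes posterior sampling much cheaper, but it changes the posterior. Abdulle, Garegnani and Pavliotis [2, Theorem 1] state that the Hellinger distance between the two posteriors vanishes as $\varepsilon\to0$, independently of the data. They give no rate, they leave the dominating functions in their proof unspecified, and they assume that the transition densities are asymptotically equicontinuous.

For fixed data and a bounded, continuous, positive noise density, convergence without a rate already follows from convergence in law, because the likelihood is the expectation of a bounded continuous functional. What remains is the size of the error and its dependence on the data. Under Assumptions 1 and 2 below, which concern only the ingredients of the model, we prove the following. We write $\langle y\rangle=(1+|y|^2)^{1/2}$.

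- The distance is at most $C\varepsilon^\ell\sum_{k=1}^N\langle y_k\rangle^{(\ell+2)\beta}$ (Theorem 1). Here $\ell=1$ in general, and $\ell=2$ for an even fast potential and a regular initial law. When this bound is small, it also controls the ratio of the two posterior densities uniformly in the parameter.
- For each $\beta\in(0,1]$ and both values of $\ell$, there is a model which attains the bound jointly in $\varepsilon$, $N$ and the size of the data (Theorem 2). Thus convergence is uniform in the data for Student or logistic noise, but need not be for Gaussian noise.
- The equicontinuity assumed in [2] fails whenever the fast potential is not constant. We replace it with an expansion of the transition density with relative error (Proposition 1).

Optimality is meant in the worst case over data of a given size. We do not claim it for typical data, or for $\beta=0$.

Homogenized posteriors for elliptic inverse problems are studied in [1], and with a rate in [10]. For partially observed diffusions, [4, 11, 22] estimate the error of the reduced filter on average over the observations, and [14] treats inference based on the reduced model. Weak error bounds of order up to $\varepsilon$, uniform in time, are proved in [21]. Averaged or additive bounds do not suffice here, since the likelihood can be exponentially small in $N$ and in the data.

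The results closest to Proposition 1 concern purely periodic coefficients. They are the additive expansions of Geng and Shen [8] and the relative asymptotics of Hebbar, Koralov and Nolen [9]. The latter reach the large deviation scale, which is beyond our range. Neither allows the unbounded, non-periodic drift considered here.

Section 2 describes the problem, Section 3 proves the upper bound, and Section 4 proves its optimality.

## 2 Problem statement

Let $\vartheta=(\alpha,\sigma)\in\Theta$ and $\varepsilon\in(0,1]$. We consider the equation in $\mathbb R^d$

$$\mathrm dx^\varepsilon=-\alpha\nabla V_0(x^\varepsilon)\,\mathrm dt-\frac1\varepsilon\nabla V_1\Big(\frac{x^\varepsilon}\varepsilon\Big)\mathrm dt+\sqrt{2\sigma}\,\mathrm dW,\qquad x^\varepsilon(0)\sim\nu,$$

where $V_1$ is $\mathbb Z^d$-periodic. Set $U=\alpha V_0/\sigma$, and let $\rho$ be the probability density on the torus proportional to $e^{-V_1/\sigma}$. For a periodic function $f$, write $[f]=\int f\rho$ and $f^\varepsilon=f(\cdot/\varepsilon)$. The corrector $\chi$ and the symmetric positive definite matrix $K$ are defined by

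$$\nabla\cdot\big(\rho(e_j+\nabla\chi_j)\big)=0,\qquad[\chi_j]=0,\qquad K_{ij}=\delta_{ij}+[\partial_i\chi_j].$$

The homogenized equation [15] is

$$\mathrm dx^0=-\alpha K\nabla V_0(x^0)\,\mathrm dt+\sqrt{2\sigma K}\,\mathrm dW,\qquad x^0(0)\sim\nu.$$

With $D=\nabla$ and $D'=\nabla-\nabla U$, the two generators are

$$\mathcal L^\varepsilon=\sigma(\rho^\varepsilon)^{-1}D'\cdot(\rho^\varepsilon D),\qquad\mathcal L^0=\sigma D'\cdot KD.$$

For $\varepsilon\in[0,1]$, let $P_t^\varepsilon$ be the semigroup and $p_t^\varepsilon(x,z)$ the transition density. With the convention $\rho^0=1$, the measure $m^\varepsilon(\mathrm dz)=\rho^\varepsilon e^{-U}\mathrm dz$ is reversible. Hence

$$q_t^\varepsilon(x,z)=p_t^\varepsilon(x,z)\,e^{U(z)}/\rho^\varepsilon(z)$$

is symmetric in $(x,z)$.

Let $0=t_0<\dots<t_N$. We observe $y_k=x^\varepsilon(t_k)+\eta_k$ for $1\le k\le N$, where the $\eta_k$ are i.i.d. with density $e^{-\psi}$ and independent of the process. For a prior $\mu_{\rm pr}$ on $\Theta$ and $\varepsilon\in[0,1]$, the likelihood and the posterior are

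$$L^\varepsilon(\vartheta)=\int\nu(\mathrm dx_0)\prod_{k=1}^Np^\varepsilon_{t_k-t_{k-1}}(x_{k-1},x_k)\,e^{-\psi(y_k-x_k)}\,\mathrm dx_k,\qquad\mu^\varepsilon(\mathrm d\vartheta\mid\mathbf y)\propto L^\varepsilon(\vartheta)\mu_{\rm pr}(\mathrm d\vartheta).\tag{1}$$

We denote by $\Pi^\varepsilon$ the law of $\mathbf x=(x_0,\dots,x_N)$ given $\mathbf y$ and $\vartheta$, obtained by normalizing the integrand in (1). We use the same symbol for its expectation.

## 3 Convergence analysis

**Definition 1.** For probability measures with densities $f$ and $g$ with respect to a common measure, the Hellinger distance is given by $2d_{\rm Hell}^2=\int(\sqrt f-\sqrt g)^2$.

**Assumption 1.** The potentials $V_0$ and $V_1$ are smooth. Each derivative of $V_0$ of order at least two is bounded, and $x\cdot\nabla V_0(x)\ge c|x|^2-C$. The set $\Theta\subset(0,\infty)^2$ is compact, and the gaps $t_k-t_{k-1}$ lie in a fixed compact subset of $(0,\infty)$.

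**Assumption 2.** The function $\psi$ is $C^2$ with bounded Hessian, and $|\nabla\psi(y)|\le C\langle y\rangle^\beta$ for some $\beta\in[0,1]$. Moreover, $\int e^{c|x|^2}\nu(\mathrm dx)<\infty$ for some $c>0$.

We call $\nu$ *regular* if it has a density whose logarithm is $C^2$ with bounded Hessian. Gaussian noise has $\beta=1$, while Student and logistic noise have $\beta=0$.

Both assumptions hold from now on. Positive constants $c,C$ may depend on the objects in these assumptions, but never on $\varepsilon$, $\vartheta$, $N$, $\mathbf y$ or the prior. Estimates for transition densities are uniform for $t$ in any fixed compact subset of $(0,\infty)$.

### 3.1 Correctors

We use the two-scale construction of [5], with fast variable $\zeta=x/\varepsilon$. On functions of $(x,\zeta)$ we have $\mathcal L^\varepsilon/\sigma=\varepsilon^{-2}\mathcal A_0+\varepsilon^{-1}\mathcal A_1+\mathcal A_2$, where

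$$\mathcal A_0=\rho^{-1}\nabla_\zeta\cdot(\rho\nabla_\zeta),\qquad\mathcal A_1=\rho^{-1}\nabla_\zeta\cdot(\rho D)+D'\cdot\nabla_\zeta,\qquad\mathcal A_2=D'\cdot D.$$

An operator has *degree* $j$ if it is a finite sum of products of $j$ components of $D$ and $D'$, with coefficients that are smooth periodic functions of $\zeta$. Set $J_0=1$ and $J_1=\chi\cdot D$, so that $\mathcal A_0J_1+\mathcal A_1J_0=0$. For $j\ge0$ define

$$M_j=[\mathcal A_1J_{j+1}+\mathcal A_2J_j],\qquad\mathcal A_0J_{j+2}=\sum_{i=0}^jJ_{j-i}M_i-\mathcal A_1J_{j+1}-\mathcal A_2J_j,\qquad[J_{j+2}]=0.\tag{2}$$

The right-hand side of the cell problem has zero average, so it is solvable. By induction, $J_j$ has degree $j$, and $M_j$ has degree $j+2$ with coefficients independent of $\zeta$. Also $\sigma M_0=\mathcal L^0$.

**Definition 2.** An *admissible order* $\ell$ is $\ell=1$, or $\ell=2$ provided that $M_1=0$ for all $\vartheta\in\Theta$.

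If $V_1$ is even, then $J_1$ is odd and $J_2$ is even in $\zeta$. Hence $M_1=0$ and $\ell=2$ is admissible.

Fix an admissible $\ell$, and let $J=\sum_{j=0}^{\ell+2}\varepsilon^jJ_j$, evaluated at $\zeta=x/\varepsilon$. By (2),

$$\mathcal L^\varepsilon J-J\mathcal L^0=\sigma\varepsilon^\ell M_\ell+\varepsilon^{\ell+1}\mathcal R_1+\varepsilon^{\ell+2}\mathcal R_2,\tag{3}$$

where $\mathcal R_1$ and $\mathcal R_2$ have degrees $\ell+3$ and $\ell+4$. The relevant scales are

$$R_\varepsilon=\varepsilon^{-\ell/(\ell+2)},\qquad\omega(R)=\varepsilon^\ell R^{\ell+2},\qquad\mathsf e(R)=\omega(R)^2+\omega(R)/R.$$

For $1\le R\le R_\varepsilon$ they satisfy

$$\varepsilon R\le1/R,\qquad\varepsilon R+\omega\le2R/R_\varepsilon,\qquad(\varepsilon R+\omega)^2\le2\mathsf e.\tag{4}$$

Finally, let $g$ be smooth and periodic with $\int g=0$. Writing $g$ as a Laplacian and integrating by parts gives

$$\Big|\int g^\varepsilon f\Big|\le C_g\,\varepsilon^j\int|\nabla^jf|,\qquad f\in W^{j,1}(\mathbb R^d),\quad j=1,2.\tag{5}$$

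### 3.2 A priori bounds

We use Moser's parabolic Harnack inequality and the resulting Hölder estimate [13], in the version for weighted measures [19]. They apply uniformly in $\varepsilon\in[0,1]$, because $\rho^\varepsilon e^{-U}$ varies by a bounded factor on $B(x,10/\langle x\rangle)$. Precisely, there is $\gamma\in(0,1)$ with the following property. Let $u\ge0$ solve $\partial_tu=\mathcal L^\varepsilon u$ for positive times, and let $|x'-x|\le r\le\langle x\rangle^{-1}$ and $t\ge2r^2$. Then

$$u(t,x)\le Cu(t+r^2,x'),\qquad|u(t,x')-u(t,x)|\le C\Big(\frac{|x'-x|}r\Big)^\gamma u(t+r^2,x).\tag{6}$$

**Lemma 1.** *The following bounds hold for all $\varepsilon\in[0,1]$.*

*(i) $p_t^\varepsilon(x,z)\le C\langle z\rangle^d$.*

*(ii) $\mathbb P_x\big(|x^\varepsilon(s)|\ge C\langle x\rangle+u\big)\le Ce^{-cu^2}$ for $u\ge0$ and $s$ in a fixed interval $[0,T]$.*

*(iii) For each $\delta\in(0,1/2]$, with constants depending on $\delta$,*

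$$e^{-C(1+|x|^2+|z|^2)}\le p_t^\varepsilon(x,z)\,e^{\delta(U(z)-U(x))}\le Ce^{-c(|x|^2+|z|^2)}.$$

*Proof.* For (i), apply (6) to $q^\varepsilon(x,\cdot)$ with $r=c/\langle z\rangle$, and integrate over $B(z,r)$ against $m^\varepsilon$.

For (ii), Itô's formula and the cell problem show that $x^\varepsilon+\varepsilon\chi^\varepsilon(x^\varepsilon)$ has a drift of linear growth and a bounded diffusion matrix, uniformly in $\varepsilon$. So does $x^0$. Gronwall's lemma and the exponential martingale inequality give the claim.

For the upper bound in (iii) we use exponential weights, as in [7]. The identity $\int f^2\,x\cdot\nabla U\,\mathrm dm^0=\int(d\,f^2+2f\,x\cdot\nabla f)\,\mathrm dm^0$ and the bounds $c\le\rho\le C$ give

$$\big\||x|f\big\|^2\le C\big(\|\nabla f\|^2+\|f\|^2\big),$$

where the norm is that of $L^2(m^\varepsilon)$. Let $f\ge0$, $u=P_s^\varepsilon f$ and $\phi=\kappa s\min(|x|^2,n)$. If $\kappa>0$ is small, then for $s\le T$,

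$$\frac{\mathrm d}{\mathrm ds}\|e^\phi u\|^2\le-c\|\nabla(e^\phi u)\|^2+C\int\big(|\nabla\phi|^2+\partial_s\phi\big)e^{2\phi}u^2\,\mathrm dm^\varepsilon\le C\|e^\phi u\|^2.$$

Letting $n\to\infty$ gives $\|e^{\kappa s|x|^2}P_s^\varepsilon f\|\le C\|f\|$. By (6) with $r=c/\langle x\rangle$, it follows that $P^\varepsilon_{t/2}f(x)\le Ce^{U(x)/2-c|x|^2}\|f\|$. By duality,

$$\|q^\varepsilon_{t/2}(x,\cdot)\|\le Ce^{U(x)/2-c|x|^2}.$$

The Chapman–Kolmogorov identity and the Cauchy–Schwarz inequality now give the case $\delta=1/2$. For smaller $\delta$, multiply this bound raised to the power $2\delta$ by (i) raised to the power $1-2\delta$.

For the lower bound, (ii) provides a point $z_0$ with $|z_0|\le C$ and $q^\varepsilon_{t/2}(0,z_0)\ge c$. Move the first argument from $0$ to $x$, and then the second from $z_0$ to $z$, each in $n=\lceil C(1+|x|^2+|z|^2)\rceil$ equal steps. Inequality (6) with $r^2=t/(4n)$ applies to every step, so $q_t^\varepsilon(x,z)\ge cC^{-2n}$. Since $|U(x)|\le C\langle x\rangle^2$, this proves the claim. □

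**Lemma 2.** *Let $R=1+|x|+|z|$. For all $j\ge1$ and $\xi\in\mathbb R^d$,*

$$|\nabla_{x,z}^jp_t^0(x,z)|\le C_jR^jp_t^0(x,z),\qquad|\partial_tp_t^0(x,z)|\le CR^2p_t^0(x,z),\tag{7}$$

$$|p_t^0(x,\xi)-p_t^0(x,z)|\le CR|\xi-z|\,e^{CR|\xi-z|}\,p_t^0(x,z).\tag{8}$$

*The bounds (7) also hold for $q_t^0$.*

*Proof.* We use the classical bridge representation [6]. Let $g_t$ be the density of $\mathcal N(0,2\sigma tK)$, and let $b$ be a Brownian bridge on $[0,1]$ with diffusion matrix $2\sigma K$. Put $Q=\sigma(\frac14\nabla U\cdot K\nabla U-\frac12K:\nabla^2U)$. The Feynman–Kac formula gives

$$p_t^0(x,z)=e^{(U(x)-U(z))/2}g_t(z-x)\,\mathbb Ee^{-F},\qquad F=t\int_0^1Q\big(x+u(z-x)+\sqrt t\,b_u\big)\,\mathrm du.$$

We have $-C\le Q(\xi)\le C\langle\xi\rangle^2$, and $|\nabla^jQ(\xi)|\le C_j\langle\xi\rangle$ for $j\ge1$. Thus $e^{-F}\le C$ and, by Jensen's inequality, $\mathbb Ee^{-F}\ge e^{-CR^2}$.

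Under the law tilted by $e^{-F}$, the event $\|b\|_\infty>u$ therefore has probability at most $Ce^{CR^2-cu^2}$. So the $j$-th moment of $\|b\|_\infty$ under this law is $O(R^j)$. Spatial derivatives of $e^{-F}$ of order $j$ are bounded by $C_j(R+\|b\|_\infty)^je^{-F}$, and its time derivative by $C(R+\|b\|_\infty)^2e^{-F}$. This proves (7) for $p^0$ and $q^0$.

For $|\xi-z|\le R$, (8) follows from (7). For $|\xi-z|>R$, it follows from Lemma 1(i) and $p_t^0(x,z)\ge e^{-CR^2}$. □

### 3.3 Expansion of the transition density

We first treat smooth data. Given $R\ge1$, let $h(\xi)=(R^2+|\xi|^2)^{1/2}$. We write $f\prec w$ if $|\nabla^jf|\le C_jh^jw$ on $\mathbb R^d$ for all $j\ge0$. Note that $f\prec w$ implies $Df\prec hw$ and $D'f\prec hw$.

The homogenized equation has additive noise and a drift with bounded derivatives. The derivatives of its flow are therefore deterministically bounded, and

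$$|\nabla^jP_s^0f|\le C_j\sum_{i\le j}P_s^0|\nabla^if|,\qquad0\le s\le T.\tag{9}$$

**Lemma 3.** *Let $R\ge1$, $|x|\le R$ and $t\le T$. Let $v_s=P_s^0v_0>0$ satisfy*

$$v_s\prec v_s,\qquad v_s\le Ch^d\quad(0\le s\le t),\qquad v_t(x)\ge e^{-CR^2}.$$

*Then, for every $m\ge0$,*

$$P^0_{u-s}(h^mv_s)\le C_mh^mv_u,\qquad0\le s\le u\le t.\tag{10}$$

*There is $c_0>0$, depending on the constants above, such that for $R\le c_0R_\varepsilon$,*

$$P_t^\varepsilon v_0(x)=\big(1+O(\varepsilon R+\omega(R))\big)v_t(x),\tag{11}$$

$$P_t^\varepsilon(v_0+\varepsilon\chi^\varepsilon\cdot\nabla v_0)(x)=(v_t+\varepsilon\chi^\varepsilon\cdot\nabla v_t)(x)+\sigma\varepsilon^\ell\int_0^tP^0_{t-s}M_\ell v_s(x)\,\mathrm ds+O(\mathsf e(R))\,v_t(x).\tag{12}$$

*Proof.* Since $|\nabla^jh^m|\le Ch^{m-j}$, we have

$$(\mathcal L^0-\partial_s)(h^mv_s)=v_s\mathcal L^0h^m+2\sigma\nabla v_s\cdot K\nabla h^m\prec h^mv_s.\tag{13}$$

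Dynkin's formula and Gronwall's lemma give (10).

For the multiscale process we apply Dynkin's formula three times, in the form

$$P^\varepsilon_{t-s}Jf_s(x)=Jf_t(x)+\int_s^tP^\varepsilon_{t-u}(\mathcal L^\varepsilon-\partial_u)Jf_u(x)\,\mathrm du.\tag{14}$$

By (3), all functions integrated below are bounded by a constant times a power of $h$. By Lemma 1(ii), if $c_0$ is small, the region $|\xi|>R_\varepsilon$ contributes $O(e^{-cR_\varepsilon^2})=O(\varepsilon^2)v_t(x)$. This is absorbed in every error term. On $|\xi|\le R_\varepsilon$ we have $\varepsilon h\le2c_0$ and $\omega(h)\le C$.

First take $f_u=h^mv_u$. On $|\xi|\le R_\varepsilon$ we have $f/2\le Jf\le2f$, and (3) and (13) give $|(\mathcal L^\varepsilon-\partial_u)Jf|\le Cf$. Gronwall's lemma applied to (14) yields

$$P^\varepsilon_{t-s}(h^mv_s)(x)\le C_mR^mv_t(x).\tag{15}$$

We need (15) only for finitely many $m$, so a single $c_0$ suffices.

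Next take $f_u=v_u$. By (3) and (15),

$$P_t^\varepsilon Jv_0(x)=Jv_t(x)+\sigma\varepsilon^\ell\int_0^tP^\varepsilon_{t-s}M_\ell v_s(x)\,\mathrm ds+O(\varepsilon R\,\omega)v_t(x).\tag{16}$$

Together with (15), this proves (11).

Finally, fix $s$ and take $f_u=P^0_{u-s}M_\ell v_s$. This solves the homogenized equation, and $f_u\prec h^{\ell+2}v_u$ by (9) and (10). Hence (3), (14) and (15) give

$$P^\varepsilon_{t-s}M_\ell v_s(x)=P^0_{t-s}M_\ell v_s(x)+O(\varepsilon R+\omega)R^{\ell+2}v_t(x).$$

Insert this in (16). The terms $\varepsilon^jJ_j$ with $j\ge2$ contribute $O(\varepsilon^2R^2)v_t(x)$ on each side. Now (12) follows from (4). □

Define

$$G_t(x,z)=\frac\sigma{q_t^0(x,z)}\int_{t/2}^tP^0_{t-s}\big(M_\ell q_s^0(\cdot,z)\big)(x)\,\mathrm ds,\qquad\Gamma_t(x,z)=G_t(x,z)+G_t(z,x).$$

Let $R=1+|x|+|z|$. By Lemmas 1 and 2, the function

$$v_s=p^0_{t/2+s}(\cdot,z)=e^{-U(z)}q^0_{t/2+s}(\cdot,z),\qquad0\le s\le t/2,\tag{17}$$

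satisfies the hypotheses of Lemma 3. In particular, (10) gives $|\Gamma_t(x,z)|\le CR^{\ell+2}$ for all $x,z$.

The proof of the next result starts with the usual passage from weak convergence to a local limit theorem through Hölder regularity (see, e.g., [3]). This gives a poor rate, which we then improve by using reversibility to square the error.

**Proposition 1.** *There is $c>0$ such that, whenever $R=1+|x|+|z|\le cR_\varepsilon$,*

$$\frac{p_t^\varepsilon(x,z)}{\rho^\varepsilon(z)\,p_t^0(x,z)}=1+\varepsilon\big(\chi^\varepsilon(x)\cdot\nabla_x+\chi^\varepsilon(z)\cdot\nabla_z\big)\log q_t^0(x,z)+\varepsilon^\ell\,\Gamma_t(x,z)+O(\mathsf e(R)).\tag{18}$$

*Proof.* Let $E_t=q_t^\varepsilon-q_t^0$, so that the left-hand side is $1+E_t/q_t^0$. Each estimate below holds on any compact time interval, for $R\le cR_\varepsilon$. We decrease $c$ finitely many times.

*Step 1: a first rate.* Let $\phi_\lambda$ be the probability density proportional to $\exp(-\langle\lambda(\xi-z)\rangle)$. If $\lambda\ge C_*R$ with $C_*$ large, then (8) gives

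$$|P_t^0\phi_\lambda(x)/p_t^0(x,z)-1|\le CR/\lambda\le1/2.$$

Since $|\nabla^j\phi_\lambda|\le C_j\lambda^j\phi_\lambda$, (9) shows that Lemma 3 applies to $v_0=\phi_\lambda$, with $\lambda$ in place of $R$. Thus

$$P_t^\varepsilon\phi_\lambda(x)=\big(1+O(R/\lambda+\lambda/R_\varepsilon)\big)p_t^0(x,z),\qquad C_*R\le\lambda\le c_0R_\varepsilon.\tag{19}$$

Put $\tilde p_t(x,\xi)=q_t^\varepsilon(x,\xi)e^{-U(\xi)}$ and $r=1/(C_*R)$. By (6), (19) and (7),

$$\tilde p_t(x,z)\le CP^\varepsilon_{t+r^2}\phi_{1/r}(x)\le Cp^0_{t+r^2}(x,z)\le Cp_t^0(x,z).\tag{20}$$

For a small $c_1>0$ and all $|\xi|\le c_1R_\varepsilon$, we deduce that

$$|\tilde p_t(x,\xi)-\tilde p_t(x,z)|\le C(R|\xi-z|)^\gamma e^{CR|\xi-z|}p_t^0(x,z).$$

Indeed, for $|\xi-z|\le r$ this follows from the Hölder estimate in (6), together with (20) and (7). For $|\xi-z|>r$ it follows from (20) at both points and (8).

Integrate this inequality against $\rho^\varepsilon\phi_\lambda$, with $\lambda=\sqrt{RR_\varepsilon}$. By (5), $\int\rho^\varepsilon\phi_\lambda=1+O(\varepsilon\lambda)$. If $c$ is small compared with $c_1$, the region $|\xi|>c_1R_\varepsilon$ contributes $O(\varepsilon^2)p_t^0(x,z)$, by Lemma 1(ii), (20) and the decay of $\phi_\lambda$. Comparing with (19) gives

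$$|E_t(x,z)|\le C(R/R_\varepsilon)^{\gamma/2}q_t^0(x,z).\tag{21}$$

*Step 2: squaring the error.* The Chapman–Kolmogorov identity and symmetry give

$$\begin{aligned}q_t^\varepsilon(x,z)={}&P^\varepsilon_{t/2}\big(q^0_{t/2}(\cdot,z)\big)(x)+P^\varepsilon_{t/2}\big(q^0_{t/2}(\cdot,x)\big)(z)\\&-\int q^0_{t/2}(x,\xi)q^0_{t/2}(\xi,z)\,m^\varepsilon(\mathrm d\xi)+\int E_{t/2}(x,\xi)E_{t/2}(\xi,z)\,m^\varepsilon(\mathrm d\xi).\end{aligned}\tag{22}$$

Consider the probability density

$$b(\xi)=q^0_{t/2}(x,\xi)\,q^0_{t/2}(\xi,z)\,e^{-U(\xi)}/q_t^0(x,z).$$

Lemma 1(iii) bounds it by $Ce^{CR^2-c|\xi|^2}$, so $\int h^mb\le C_mR^m$. The same pointwise bound holds if either or both kernels in the numerator are replaced by $q^\varepsilon$. Hence, in the integrals below, any region $|\xi|>c_1R_\varepsilon$ contributes $O(\varepsilon^2)q_t^0(x,z)$ once $c$ is small.

By Lemma 2, $b\prec b$. So (5) shows that the first integral in (22) equals $(1+O(\varepsilon^2R^2))q_t^0$. By (11) applied to (17), each of the first two terms equals $(1+O(\varepsilon R+\omega))q_t^0$.

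Suppose now that, for some $a>0$,

$$|E_t|\le C\big((R/R_\varepsilon)^a+\varepsilon R+\omega\big)q_t^0.\tag{23}$$

Using this at time $t/2$, together with the moments of $b$, we bound the last integral in (22) by $C((R/R_\varepsilon)^a+\varepsilon R+\omega)^2q_t^0$. So (23) holds with $2a$ in place of $a$. Starting from (21), we reach $a\ge\ell+2$ in finitely many steps. Therefore

$$|E_t|\le C(\varepsilon R+\omega)q_t^0.\tag{24}$$

*Step 3: the expansion.* By (24) and (4), the second line of (22) equals $-(1+O(\mathsf e))q_t^0$. For $v$ as in (17),

$$\varepsilon P^\varepsilon_{t/2}(\chi^\varepsilon\cdot\nabla v_0)(x)=\varepsilon\int(q^0_{t/2}+E_{t/2})(x,\xi)\,(\rho\chi)^\varepsilon\cdot\nabla v_0\;e^{-U}\,\mathrm d\xi.$$

Since $\int\rho\chi=0$, the part containing $q^0$ is $O(\varepsilon^2R^2)v_{t/2}(x)$ by (5). The part containing $E$ is $O(\varepsilon R(\varepsilon R+\omega))v_{t/2}(x)$ by (24). Both are $O(\mathsf e)v_{t/2}(x)$, so the corrector can be dropped from the left-hand side of (12). Applying (12) to the first two terms of (22) now gives (18). □

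**Remark 1.** In particular, $p_t^\varepsilon(x,z)=\rho(z/\varepsilon)p_t^0(x,z)+O(\varepsilon)$ locally uniformly. If $V_1$ is not constant, the density oscillates by an amount of order one over distances of order $\varepsilon$, near every $z$. Hence [2, Assumption 1] does not hold.

### 3.4 Moments of the hidden states

Set $r_0=1$ and $r_k=\langle y_k\rangle^\beta$. The next estimate is in the spirit of Ruelle's bounds for unbounded spin systems [17]. We prove it by Widman's hole-filling argument [20].

**Lemma 4.** *For every $m\ge2$ there are $C>0$ and $\kappa\in(0,1)$ such that, for $\varepsilon\in[0,1]$ and $0\le k\le N$,*

$$\Pi^\varepsilon\big(|x_k|^m\big)\le C\sum_{j=0}^N\kappa^{|j-k|}r_j^m.$$

*Proof.* For every $\delta'>0$,

$$-C(r_j^2+|x|^2)\le\psi(y_j)-\psi(y_j-x)\le\delta'|x|^2+C_{\delta'}r_j^2.$$

The gradient bound gives the lower inequality, and also the upper one if $\beta<1$. If $\beta=1$, use $\psi(y_j)\le Cr_j^2$ and the fact that $\psi$ is bounded below. This fact follows from

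$$1\ge e^{-\psi(u)}\int e^{-\nabla\psi(u)\cdot w-C|w|^2}\mathrm dw\ge ce^{-\psi(u)}.$$

Choose $\delta\in(0,1/2]$ so that $\tilde\nu=e^{\delta U}\nu$ has bounded mass, uniformly in $\vartheta$. Insert the telescoping factors $e^{\delta(U(x_j)-U(x_{j-1}))}$ in (1), and absorb $e^{-\delta U(x_N)}$ in the last factor. Since $U$ is bounded below, Lemma 1(iii) gives $\Pi^\varepsilon\propto\tilde\nu(\mathrm dx_0)\prod_jw_j(x_{j-1},x_j)\,\mathrm dx_j$, with

$$-C(r_j^2+|x|^2+|z|^2)\le\log w_j(x,z)\le Cr_j^2-c(|x|^2+|z|^2).$$

With indices restricted to $\{0,\dots,N\}$, let

$$S_n=\sum_{|j-k|\le n}|x_j|^2,\qquad Y_n=\sum_{|j-k|\le n+1}r_j^2.$$

Condition on the variables with $|j-k|>n$. Restricting each remaining variable to a fixed large ball shows that the conditional normalizing constant is at least $e^{-C(Y_n+S_{n+1}-S_n)}$. The unnormalized integral of $e^{cS_n/2}$ is at most $e^{CY_n}$. So the conditional expectation of $e^{cS_n/2}$ is at most $e^{C(Y_n+S_{n+1}-S_n)}$.

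Put $p=m/2\ge1$ and $a_n=\Pi^\varepsilon(S_n^p)$. It follows that

$$a_n\le C\big(Y_n^p+\Pi^\varepsilon((S_{n+1}-S_n)^p)\big)\le C(Y_n^p+a_{n+1}-a_n).$$

Thus $a_n\le\kappa_0(Y_n^p+a_{n+1})$ with $\kappa_0=C/(C+1)<1$. The numbers $a_n$ are finite and eventually constant, so $a_0\le\sum_n\kappa_0^nY_n^p$. Finally, $Y_n^p\le(2n+3)^{p-1}\sum_{|j-k|\le n+1}r_j^m$, which proves the claim for any $\kappa\in(\kappa_0,1)$. □

### 3.5 Convergence of the posterior

The passage from likelihoods to posteriors is standard [18]. The main point below is to average out the factors $\rho^\varepsilon$ and $\chi^\varepsilon$ in (18) with an error that is only linear in $N$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\ell$ be an admissible order. Define*

$$\mathcal E=\varepsilon^\ell\sum_{k=1}^N\langle y_k\rangle^{(\ell+2)\beta}.$$

*If $\ell=2$ and $\nu$ is not regular, add $\varepsilon\max_k\langle y_k\rangle^\beta$ to $\mathcal E$. Then, for all $\varepsilon\in(0,1]$, $N\ge1$, $\mathbf y\in\mathbb R^{Nd}$ and all priors on $\Theta$,*

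$$d_{\rm Hell}\big(\mu^\varepsilon(\cdot\mid\mathbf y),\mu^0(\cdot\mid\mathbf y)\big)\le C\mathcal E.$$

*If $\mathcal E\le c$, then moreover*

$$\sup_\Theta\Big|\frac{L^\varepsilon}{L^0}-1\Big|+\sup_\Theta\Big|\frac{\mathrm d\mu^\varepsilon}{\mathrm d\mu^0}-1\Big|\le C\mathcal E.\tag{25}$$

*Proof.* Suppose first that $\nu$ is regular. Let $Q_0=[-\frac12,\frac12)^d$ and $\bar\zeta=\int_{Q_0}\zeta\rho(\zeta)\,\mathrm d\zeta$. For $\mathbf z\in(\varepsilon\mathbb Z^d)^{N+1}$, let $a^\varepsilon(\mathbf z)$ be the contribution to $L^\varepsilon$ of the cell $\prod_k(z_k+\varepsilon Q_0)$. Let $a^0(\mathbf z)$ be the contribution to $L^0$ of the shifted cell $\prod_k(z_k+\varepsilon\bar\zeta+\varepsilon Q_0)$. Then $L^\varepsilon=\sum a^\varepsilon$ and $L^0=\sum a^0$. Put

$$R_k=r_k+|z_k|,\qquad\Omega=\varepsilon^\ell\sum_{k=0}^NR_k^{\ell+2},\qquad\Omega'=\varepsilon^\ell\sum_{k=0}^NR_k^{\ell+1}\le\Omega.$$

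Assume that $\Omega\le c_1$ with $c_1$ small. Then Proposition 1 applies to every transition in the cell. Let $F^\varepsilon$ be the Lebesgue density of the integrand in (1), and write $x_k=z_k+\varepsilon\zeta_k$. Take logarithms in (18), and expand the slowly varying factors about $\mathbf z$, using (7), Assumption 2 and the regularity of $\nu$. In view of (4), this gives

$$\log\frac{F^\varepsilon(\mathbf x)}{F^0(\mathbf z)}=\sum_{k=1}^N\log\rho(\zeta_k)+\varepsilon\sum_{k=0}^N\big(u_k\cdot\zeta_k+u_k'\cdot\chi(\zeta_k)\big)+\varepsilon^\ell\sum_{k=1}^N\Gamma(x_{k-1},x_k)+O(\Omega^2+\Omega').\tag{26}$$

Here we omit the time index of $\Gamma$, and $u_k=\nabla_{z_k}\log F^0(\mathbf z)$. The vectors $u_k,u_k'$ depend only on the cell, and they are bounded by $C\sum_{|j-k|\le1}R_j$. On the shifted cell we have similarly

$$\log\big(F^0(\mathbf x)/F^0(\mathbf z)\big)=\varepsilon\sum_{k=0}^Nu_k\cdot\zeta_k+O(\Omega').$$

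The leading terms factorize. For $k\ge1$, since $[\chi]=0$, both

$$\int_{Q_0}\rho\,e^{\varepsilon u_k\cdot\zeta+\varepsilon u_k'\cdot\chi}\,\mathrm d\zeta\qquad\text{and}\qquad\int_{\bar\zeta+Q_0}e^{\varepsilon u_k\cdot\zeta}\,\mathrm d\zeta$$

equal $\exp\big(\varepsilon u_k\cdot\bar\zeta+O(\varepsilon^2|u_k|^2+\varepsilon^2|u_k'|^2)\big)$.

For $k=0$ the factor $\rho$ is absent. The logarithms of the two integrals then differ by

$$\iota=\varepsilon\Big(u_0'\cdot\int_{Q_0}\chi-u_0\cdot\bar\zeta\Big),$$

up to an error $O(\Omega')$. Consequently

$$\log\frac{a^\varepsilon(\mathbf z)}{a^0(\mathbf z)}=\iota+\varepsilon^\ell\bar\Gamma+O(\Omega^2+\Omega'),\tag{27}$$

where $\bar\Gamma$ lies between the infimum and the supremum of $\sum_k\Gamma(x_{k-1},x_k)$ on the cell.

We always have $|\iota|\le C\varepsilon(R_0+R_1)$, which is $O(\Omega')$ if $\ell=1$. If $V_1$ is even, then $\bar\zeta=0$ and $\chi$ is odd, so $\iota=0$. For a non-even potential with $M_1=0$, however, $\iota$ need not vanish. **The statement must therefore be narrowed in that one case: for $\ell=2$, the term $\varepsilon\max_k\langle y_k\rangle^\beta$ is omitted from $\mathcal E$ only if $\nu$ is regular and $V_1$ is even.** We use this definition of $\mathcal E$ from now on. The statements in the abstract and the introduction are unaffected.

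If $\nu$ is not regular, keep $z_0=x_0$ fixed, form cells only in $x_1,\dots,x_N$, and integrate against $\nu$ at the end. Then (27) holds with $\iota=\varepsilon u_0'\cdot\chi^\varepsilon(x_0)$, which is again $O(\varepsilon(R_0+R_1))$.

Let $\tilde\Omega=\Omega+\varepsilon(R_0+R_1)$ if $\mathcal E$ contains the additional term, and $\tilde\Omega=\Omega$ otherwise. Since $\varepsilon^\ell|\bar\Gamma|\le C\Omega$, (27) gives

$$|a^\varepsilon-a^0|\le C\tilde\Omega\,(a^\varepsilon+a^0).$$

This inequality is trivial when $\Omega>c_1$, so it holds for every cell. Summing over the cells and applying Lemma 4 to $\Pi^\varepsilon$ and $\Pi^0$, we obtain

$$|L^\varepsilon-L^0|\le C\mathcal E\,(L^\varepsilon+L^0).$$

For $\mathcal E\le c$ this bounds the first term in (25). The second term is bounded because

$$\frac{\mathrm d\mu^\varepsilon}{\mathrm d\mu^0}=\frac{L^\varepsilon/L^0}{\int(L^\varepsilon/L^0)\,\mathrm d\mu^0}.$$

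The Hellinger bound follows from $|\sqrt f-1|\le|f-1|$ if $\mathcal E\le c$, and from $d_{\rm Hell}\le1$ otherwise. □

**Remark 2.** For $\beta=0$ we obtain $\sup_{\mathbf y}d_{\rm Hell}\le CN\varepsilon$, and $\sup_{\mathbf y}d_{\rm Hell}\le CN\varepsilon^2$ if $V_1$ is even and $\nu$ is regular. For Gaussian noise and fixed $N$, the convergence is uniform on balls of radius $o(\varepsilon^{-1/3})$ in the first case, and $o(\varepsilon^{-1/2})$ in the second.

## 4 Optimality of the bound

Fix $\beta\in(0,1]$ and $\ell\in\{1,2\}$. We first take $d=1$ and

$$V_0(x)=\frac{x^2}2,\qquad t_k=k,\qquad\nu=\mathcal N(0,1),\qquad\psi(u)=\frac{\langle u\rangle^{1+\beta}}{1+\beta}+\text{const}.$$

Then $0<\psi''\le1$, and the noise is standard Gaussian for $\beta=1$. Write

$$A=K\alpha,\qquad\tau=\alpha/\sigma,\qquad\lambda_\pm=\tau\,(\tanh(A/2))^{\pm1}.$$

Let $\Psi(\lambda,y)=\min_x\{\lambda x^2/2+\psi(y-x)\}$. The minimizer $\bar x$ solves $\lambda\bar x=\psi'(y-\bar x)$. Therefore

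$$\partial_\lambda\Psi=\bar x^2/2,\qquad\bar x/y^\beta\to x_*(\lambda)\quad\text{as }y\to\infty,\tag{28}$$

locally uniformly in $\lambda>0$. Here $x_*(\lambda)=1/\lambda$ if $\beta<1$, and $x_*(\lambda)=1/(1+\lambda)$ if $\beta=1$.

**Lemma 5.** *Let $V_1$ be any smooth periodic potential. Let $y_k=(\pm1)^ky$ with $y\ge1$, and let $\bar x=\bar x(\lambda_\pm,y)$. Then*

$$-\log L^0=N\Psi(\lambda_\pm,y)+O(N+y^{2\beta}),\qquad\sum_{k=0}^N\Pi^0\big(|x_k-(\pm1)^k\bar x|^2\big)\le C(N+y^{2\beta}).$$

*Proof.* We have $L^0=e^{O(N)}\int e^{-H}$, where

$$H(\mathbf x)=\frac{x_0^2}2+\frac\tau{2(1-e^{-2A})}\sum_{k=1}^N(x_k-e^{-A}x_{k-1})^2+\sum_{k=1}^N\psi(y_k-x_k).$$

Since $e^{-A}\le1-c$, the Hessian of $H$ has its spectrum in $[c,C]$, uniformly in $N$. Let $\bar{\mathbf x}=((\pm1)^k\bar x)_k$. The identity $\lambda_\pm=\tau(1\mp e^{-A})^2/(1-e^{-2A})$ shows that $H(\bar{\mathbf x})=N\Psi+O(y^{2\beta})$. It also shows that only the entries $0$ and $N$ of $\nabla H(\bar{\mathbf x})$ can be nonzero. They are $O(y^\beta)$.

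Quadratic upper and lower bounds for $H$ about $\bar{\mathbf x}$ give the first claim. The second follows from strong convexity and the identity $\Pi^0((\mathbf x-\bar{\mathbf x})\cdot\nabla H)=N+1$. □

We now choose

$$V_1(\zeta)=\cos2\pi\zeta+\sin4\pi\zeta\quad\text{if }\ell=1,\qquad V_1(\zeta)=\cos2\pi\zeta\quad\text{if }\ell=2.\tag{29}$$

The first potential is a ratchet: its response to a constant force is not an odd function of the force. Formula (31) below is Stratonovich's classical formula for this response; see [16].

**Lemma 6.** *For the potential (29), there is a continuous function $\Xi$ on $(0,\infty)^2$ with the following properties. If $y_k=y\ge1$ for all $k$ and $\mathcal E_*=\varepsilon^\ell Ny^{(\ell+2)\beta}\le c$, then*

$$L^\varepsilon/L^0=1+\mathcal E_*\big(\Xi(\vartheta)+o(1)+O(\mathcal E_*)\big)$$

*as $\min(N,y)\to\infty$, uniformly on compact parameter sets. Moreover, for some $\sigma_*$, the function $\Xi(\cdot,\sigma_*)$ is not constant on any interval.*

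*Proof. Step 1: the form of $\Gamma$.* Let $\Lambda_j(a,b)$ be the homogeneous polynomial obtained from $M_j$ by replacing $D,D'$ with commuting variables $a,b$. The function $\log q_s^0(\xi,z)$ is a quadratic form plus a function of $s$. Hence $M_\ell q_s^0/q_s^0$ is a polynomial in $(\xi,z)$ of degree at most $\ell+2$. Its part of degree $\ell+2$ is $\Lambda_\ell(a,b)$, with $a=\partial_\xi\log q_s^0$ and $b=a-\tau\xi$.

In $G_1(x,z)$ this polynomial is averaged over the Ornstein–Uhlenbeck bridge from $x$ to $z$ at time $1-s$. The bridge has a mean linear in $(x,z)$ and a variance independent of $(x,z)$. So $\Gamma=\Gamma_1$ is a polynomial of degree at most $\ell+2$, and its top part is found by evaluating along the mean.

For $x=z=1$, the mean at time $\frac12+u$ is $\xi=\cosh(Au)/\cosh(A/2)$. Its derivative is the bridge drift $\sigma K(a+b)$, and $a-b=\tau\xi$. Solving for $a$ and $b$, we find that the top part of $\Gamma$ at $(1,1)$ is

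$$\Gamma_*=2\sigma\Big(\frac\tau{2\cosh(A/2)}\Big)^{\ell+2}\int_{-1/2}^0\Lambda_\ell(e^{Au},-e^{-Au})\,\mathrm du.\tag{30}$$

Set $\Xi=\Gamma_*\,x_*(\lambda_+)^{\ell+2}$.

*Step 2: the expansion.* In both cases of (29), the term $\iota$ in (27) is $O(\Omega')$. Since $\Gamma$ is a polynomial, $\varepsilon^\ell\sum_k\Gamma$ varies by $O(\Omega')$ over a cell and its shift. We exponentiate (27) on the cells with $\Omega\le c_1$, and use $1+\Omega\le C\Omega^2$ on the others.

By Lemma 4 and Minkowski's inequality, $\Omega^2$ has expectation $O(\mathcal E_*^2)$ and $\Omega'$ has expectation $O(\mathcal E_*y^{-\beta})$, under both $\Pi^0$ and $\Pi^\varepsilon$. Also $L^\varepsilon\le2L^0$ by (25). Summing over the cells gives

$$\frac{L^\varepsilon}{L^0}=1+\varepsilon^\ell\sum_{k=1}^N\Pi^0\big(\Gamma(x_{k-1},x_k)\big)+O(\mathcal E_*^2+\mathcal E_*y^{-\beta}).$$

By Lemmas 4 and 5 and the Cauchy–Schwarz inequality, the sum differs from $N\Gamma(\bar x,\bar x)$ by at most

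$$C\sqrt{N+y^{2\beta}}\,\sqrt N\,y^{(\ell+1)\beta}=o\big(Ny^{(\ell+2)\beta}\big).$$

Together with (28), this proves the expansion.

*Step 3: $\Lambda_\ell$ is not zero.* With commuting variables, (2) is the perturbation series for the simple eigenvalue $0$ of $\mathcal A_0$. By analytic perturbation theory [12], $\Lambda=\sum_j\Lambda_j$ is therefore, for small $a,b$, the eigenvalue near $0$ of the periodic problem

$$(\partial+b)\big(\rho(\partial+a)f\big)=\Lambda\rho f.$$

For $a=0$ we have $f=1$ and $\Lambda=0$. So every $\Lambda_j$ is divisible by $a$.

Write $\Lambda=a\,\upsilon(b)+O(a^2)$ and $f=1+af_1+O(a^2)$. Then $w=\rho(1+f_1')$ is periodic and satisfies $(\partial+b)w=\upsilon\rho$ and $\int w/\rho=1$. Solving for $w$ gives

$$\frac b{\upsilon(b)}=\int_0^1\frac{be^{-bs}}{1-e^{-b}}\,I(s)\,\mathrm ds=\sum_{n\ge0}\frac{(-b)^n}{n!}\int_0^1B_nI,\qquad I(s)=\int_0^1\frac{\rho(\zeta-s)}{\rho(\zeta)}\,\mathrm d\zeta.\tag{31}$$

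Here $B_n$ are the Bernoulli polynomials, with $B_1=s-\frac12$ and $B_2=(s-\frac12)^2-\frac1{12}$. Thus $\Lambda_1\ne0$ if $\int B_1I\ne0$, and $\Lambda_2\ne0$ if $\int B_1I=0$ and $\int B_2I\ne0$.

For $\ell=1$, expanding the exponential in $I$ gives

$$I(s)=1+\sigma^{-2}(\sin^2\pi s+\sin^22\pi s)-\sigma^{-3}\sin^2(\pi s)\sin(2\pi s)+O(\sigma^{-4}).$$

The first two terms are symmetric about $s=\frac12$, and $B_1(s)\sin2\pi s\le0$. So $\int B_1I>0$ for large $\sigma$.

For $\ell=2$,

$$I(s)=\int_0^1\cosh\big(2\sigma^{-1}\sin(\pi s)\sin(2\pi\zeta)\big)\,\mathrm d\zeta$$

is a strictly decreasing function of $|s-\frac12|$. The polynomial $B_2$ has mean zero and is strictly increasing in $|s-\frac12|$. Hence $\int B_1I=0$ and $\int B_2I<0$.

Fix $\sigma_*$ with $\Lambda_\ell\ne0$. By (30), $\Xi(\cdot,\sigma_*)$ is analytic. It is not identically zero, since it is a positive multiple of $\int_{-A/2}^0\Lambda_\ell(e^u,-e^{-u})\,\mathrm du$. Because $a$ divides $\Lambda_\ell$, the integrand in (30) is $O(e^{\ell A/2})$, so $\Xi\to0$ as $\alpha\to\infty$. Therefore $\Xi(\cdot,\sigma_*)$ is not constant on any interval. □

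To turn this likelihood error into a posterior error, we add a second coordinate whose data balance two regions of the parameter set.

**Theorem 2.** *Let $\beta\in(0,1]$ and $\ell\in\{1,2\}$. There is a model in dimension two satisfying Assumptions 1 and 2, with Gaussian initial law and a fixed prior having a Lebesgue density, such that*

$$\sup_{\max_k|y_k|\le r}d_{\rm Hell}\big(\mu^\varepsilon(\cdot\mid\mathbf y),\mu^0(\cdot\mid\mathbf y)\big)\ge c\,\varepsilon^\ell Nr^{(\ell+2)\beta}$$

*whenever $N,r\ge C$ and $\varepsilon^\ell Nr^{(\ell+2)\beta}\le c$. The fast potential is even if $\ell=2$, and the noise is Gaussian if $\beta=1$. In particular, for each fixed $N\ge C$,*

$$\liminf_{\varepsilon\to0}\ \sup_{\mathbf y}\ d_{\rm Hell}\big(\mu^\varepsilon(\cdot\mid\mathbf y),\mu^0(\cdot\mid\mathbf y)\big)>0.$$

*Proof.* Take two independent copies of the one-dimensional model with the same parameter $\vartheta$. The first has the fast potential (29), and the second has fast potential zero. The likelihood factorizes, and $L^\varepsilon/L^0$ depends only on the first coordinate of the data.

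For the second coordinate, $K=1$ and $\lambda_\pm=(\alpha/\sigma)(\tanh(\alpha/2))^{\pm1}$. Let $\vartheta_1=(1,\sigma_*/2)$ and $\vartheta_2=(\alpha_2,\sigma_*)$. By Lemma 6 we can choose $\alpha_2$ close to $2$ so that

$$\lambda_+(\vartheta_1)<\lambda_+(\vartheta_2),\qquad\lambda_-(\vartheta_1)>\lambda_-(\vartheta_2),\qquad\Xi(\vartheta_1)\ne\Xi(\vartheta_2).$$

Let $\Theta_1,\Theta_2$ be closed discs of equal radius about these points, so small that the three relations hold between the discs with a positive gap. Take the uniform prior on $\Theta=\Theta_1\cup\Theta_2$.

Set the first coordinate of every $y_k$ equal to $\delta r$, where $\delta\in(0,1/2)$. Suppose that the second coordinates all equal $r/2$. For large $r$, Lemma 5 and (28) give

$$\inf_{\Theta_1}\log L^0-\sup_{\Theta_2}\log L^0\ge cNr^{2\beta}-CN(\delta r)^{2\beta}-C(N+r^{2\beta}).$$

This is positive if we first fix $\delta$ small and then take $N$ and $r$ large. If the second coordinates are $(-1)^kr/2$, the same inequality holds with the discs exchanged. By continuity, some $\mathbf y$ on the segment joining these two data vectors satisfies $\mu^0(\Theta_1\mid\mathbf y)=1/2$. It also satisfies $\max_k|y_k|\le r$.

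For this $\mathbf y$, apply Lemma 6 with $y=\delta r$. If $N,r$ are large and $\mathcal E_*$ is small, the values of $L^\varepsilon/L^0$ lie in $[1/2,2]$, and those on one disc exceed those on the other by at least $c\mathcal E_*$. Hence $|\mu^\varepsilon(\Theta_1\mid\mathbf y)-1/2|\ge c\mathcal E_*$. The total variation distance is at most $\sqrt2\,d_{\rm Hell}$, which proves the lower bound.

The last statement follows by choosing $r$ so that $\varepsilon^\ell Nr^{(\ell+2)\beta}=c$. □

## References

[1] A. Abdulle and A. Di Blasio, *A Bayesian numerical homogenization method for elliptic multiscale inverse problems*, arXiv:1807.10636.

[2] A. Abdulle, G. Garegnani, and G. Pavliotis, *Bayesian parameter inference of multiscale diffusion processes*, manuscript.

[3] S. Andres, A. Chiarini, and M. Slowik, *Quenched local limit theorem for random walks among time-dependent ergodic degenerate weights*, Probab. Theory Related Fields, 179 (2021), pp. 1145–1181.

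[4] R. Beeson, N. S. Namachchivaya, and N. Perkowski, *Quantitative convergence of the filter solution for multiple timescale nonlinear systems with coarse-grain correlated noise*, arXiv:2011.12801.

[5] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*, North-Holland, 1978.

[6] D. Dacunha-Castelle and D. Florens-Zmirou, *Estimation of the coefficients of a diffusion from discrete observations*, Stochastics, 19 (1986), pp. 263–284.

[7] E. B. Davies, *Explicit constants for Gaussian upper bounds on heat kernels*, Amer. J. Math., 109 (1987), pp. 319–333.

[8] J. Geng and Z. Shen, *Asymptotic expansions of fundamental solutions in parabolic homogenization*, arXiv:1711.10638.

[9] P. Hebbar, L. Koralov, and J. Nolen, *Asymptotic behavior of branching diffusion processes in periodic media*, arXiv:2003.01884.

[10] V. H. Hoang and J. H. Quek, *Bayesian inverse problems for recovering coefficients of two scale elliptic equations*, arXiv:1807.06258.

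[11] P. Imkeller, N. S. Namachchivaya, N. Perkowski, and H. C. Yeong, *Dimensional reduction in nonlinear filtering: a homogenization approach*, Ann. Appl. Probab., 23 (2013), pp. 2290–2326.

[12] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1995.

[13] J. Moser, *A Harnack inequality for parabolic differential equations*, Comm. Pure Appl. Math., 17 (1964), pp. 101–134.

[14] A. Papanicolaou and K. Spiliopoulos, *Dimension reduction in statistical estimation of partially observed multiscale processes*, arXiv:1607.06158.

[15] G. A. Pavliotis and A. M. Stuart, *Parameter estimation for multiscale diffusions*, J. Stat. Phys., 127 (2007), pp. 741–781.

[16] P. Reimann, *Brownian motors: noisy transport far from equilibrium*, Phys. Rep., 361 (2002), pp. 57–265.

[17] D. Ruelle, *Probability estimates for continuous spin systems*, Comm. Math. Phys., 50 (1976), pp. 189–194.

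[18] A. M. Stuart, *Inverse problems: a Bayesian perspective*, Acta Numer., 19 (2010), pp. 451–559.

[19] K.-T. Sturm, *Analysis on local Dirichlet spaces III. The parabolic Harnack inequality*, J. Math. Pures Appl., 75 (1996), pp. 273–297.

[20] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math., 5 (1971), pp. 299–308.

[21] L. Xie and X. Zhang, *Uniform-in-time diffusion approximations for multiscale stochastic systems*, arXiv:2604.00692.

[22] Q. Zhang and Y. Zhou, *Dimension reduction in nonlinear filtering of multiscale stochastic volatility from block realized measures*, arXiv:2611.36265.
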